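# Minimax Estimation of Homothetically Separable Functions Without a Continuous Scale Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the regression $r(x,w)=h[g(x),w]$, where $g$ is linearly homogeneous, $h$ is increasing in $g$, and both are unknown. Existing estimators need the scale of $x$ to be continuously distributed. We allow log scale to have any nondegenerate bounded distribution, known up to a smooth positive density factor, and we bound the pointwise minimax risk in terms of its characteristic function. We assume that the $d$ input ratios and the $d_w$ elements of $w$ are continuous, that the unknown functions have $p\ge d_w+3$ derivatives, and that one ratio moves $\log g$ monotonically over a range longer than that of log scale. When $d+d_w\le 2p-4$, the upper and lower bounds agree up to constants for every scale distribution. This gives a necessary and sufficient condition for estimating $g$ at the continuous-design rate $n^{-p/(2p+d)}$. With no restriction on $d$, we show that the smallest number of scale levels permitting that rate is five if $d=1$ and three if $d\ge2$. The results also cover binary willingness to pay models with a fixed number of bids.

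*JEL Codes:* C14, C25, D24.

*Keywords:* Bid Design; Homothetic Function; Matching; Minimax Rate; Separability; Special Regressor.

## 1 Introduction

Let $r(x,w)$ be the mean of an outcome $Y$ given a vector $x$ of $d+1$ positive inputs and a vector $w$ of $d_w\ge0$ other covariates. Suppose that

$$r(x,w)=h[g(x),w], \tag{1}$$

where $g$ is positive and linearly homogeneous and $h$ is strictly increasing in its first argument. Write $x=v\cdot(1,z)$, and call $v$ the scale and $z$ the mix. With $u=\log v$, $m(z)=\log g(1,z)$ and $H(t,w)=h(e^t,w)$, the model becomes

$$r(u,z,w)=H[u+m(z),w]. \tag{2}$$

Lewbel and Linton (2003, 2007) estimate this model by matching. They adjust the scale until the regression at one mix equals its value at another. With $p$ derivatives, this delivers $g$ at the rate $n^{-p/(2p+d)}$. Their identification argument tolerates discreteness in every regressor except the scale.

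Often it is the scale that is discrete. A firm operates one, two or three machines, and a field trial uses a few dose levels. Equation (2) also describes a survey in which $Y$ indicates refusal of a bid $u$ and willingness to pay is $-m(z)$ plus an error of unknown distribution. Such surveys use only a handful of bids.

This paper asks how much variation in scale the model requires. After an affine change of units, let $u$ have a distribution $\Pi$ on $[0,1]$, with characteristic function $\Pi^*(\xi)=\int e^{i\xi u}\Pi(du)$. Define

$$R_N=\sum_{k=1}^N\ \max_{k\le\xi\le k+1}\frac1{1-|\Pi^*(\xi)|^2},\qquad N(n)=\min\{N\ge1:N^{2p}R_N>n\}, \tag{3}$$

where $1/0=\infty$. We take $\Pi$ as known, although the regressors may have an unknown smooth positive density relative to $\Pi\times$Lebesgue measure. We require $p\ge d_w+3$, and we require $m$ to increase in one coordinate over a range longer than one. If also $d+d_w\le2p-4$, the minimax risk for $g$ at a point is of exact order

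$$n^{-p/(2p+d)}+N(n)^{-p}. \tag{4}$$

This holds whether $\Pi$ is continuous, discrete, singular or mixed. The constants depend on $\Pi$ only through a lower bound on its variance, so $\Pi$ may change with $n$. For fixed $\Pi$, the rate of Lewbel and Linton is attainable if and only if $R_N=O(N^d)$.

We also solve the design problem for finitely many levels, with no restriction on $d$. The best attainable rates for $g$ are as follows.

| Number of levels | $d=1$ | $d\ge2$ |
|---|---|---|
| 2 | not identified | not identified |
| 3 | $n^{-p/(2p+2)}$ | $n^{-p/(2p+d)}$ |
| 4 | $(n/\log n)^{-p/(2p+1)}$ | $n^{-p/(2p+d)}$ |
| 5 or more, or a continuum | $n^{-p/(2p+1)}$ | $n^{-p/(2p+d)}$ |

Under our assumptions, the five bids $100\cdot2^{j/4}$, $j=0,\dots,4$, give the same rate as a continuum of bids. No fixed number of equally spaced bids even identifies the model.

Other estimators that combine an unknown link with a nonparametric index include Matzkin (1992), Horowitz (2001), Horowitz and Mammen (2007), and Jacho-Chávez, Lewbel and Linton (2010). To separate link from index, they use continuous variation along rays or in at least two additive components. Magnac and Maurin (2008) bound the coefficients of a linear index when the special regressor is discrete. Lewbel, McFadden and Linton (2011) observe that finitely many bids can fail to identify willingness to pay, and they let the bids become dense as the sample grows.

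The idea that incommensurable shifts can determine an unknown monotone transformation is old. See Levine (1970) and, in econometrics, D'Haultfœuille and Février (2015). Our identification result applies this idea, with a range condition of the kind in Fine and Wilf (1965). The contribution here is the estimation theory.

The nearest statistical precedent is Johnstone and Raimondo (2004), who study deconvolution with a boxcar of irrational width. Their loss of half a derivative has the same source as our three-level rate. De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011) use several boxcars, and obtain upper bounds that lose a power of $n$ for every fixed number of them. Those problems are periodic, and the operator is known. Ours has no given period, and its operator depends on the functions being estimated.

Section 2 treats identification and Section 3 defines the estimator. Section 4 gives the rates and Section 5 concludes. Proofs of the rate results are in the Appendix.

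## 2 Identification

ASSUMPTION A. The support of $(U,Z,W)$ is $\mathcal U\times\mathcal Z\times\mathcal W$, where $\mathcal Z$ is compact and connected, $\min\mathcal U=0$ and $\max\mathcal U=1$. Equation (2) holds with $m$ continuous and with $H$ continuous and strictly increasing in its first argument.

Let $I=m(\mathcal Z)$, an interval of length $|I|$. Call $m$ identified if $\tilde m-m$ is constant for every pair $(\tilde H,\tilde m)$ that satisfies Assumption A with the same $r$.

THEOREM 1. *Let Assumption A hold.*

*(a) If $|I|\ge1$, then $m$ is identified if and only if $\mathcal U$ is not contained in $q^{-1}\mathbb Z$ for any positive integer $q$.*

*(b) If $\mathcal U$ has three points and $0<|I|<1$, then $m$ is not identified.*

PROOF. Given an equivalent pair, fix $w$ and put $\varphi(t)=\tilde H^{-1}[H(t,w),w]-t$ on $I+\mathcal U$. Then $\varphi[u+m(z)]=\tilde m(z)-m(z)$, so

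$$\varphi(t+u)=\varphi(t)\qquad\text{for } t\in I,\ u\in\mathcal U. \tag{5}$$

Conversely, any smooth solution of (5) with $|\varphi'|\le1/2$ gives the equivalent pair $\tilde m=m+\varphi(m)$, $\tilde H(\cdot,w)=H[(\mathrm{id}+\varphi)^{-1}(\cdot),w]$.

(a) Taking $u=1$ shows that $\varphi$ extends to a continuous function of period one. Since $I$ contains a full period, (5) then holds for all real $t$. Hence $\varphi$ is invariant under the closed group generated by $\mathcal U$, which is either $\mathbb R$ or some $q^{-1}\mathbb Z$. In the first case $\varphi$ is constant. In the second, a small multiple of $\sin(2\pi qt)$ solves (5).

(b) Let $\mathcal U=\{0,\alpha,1\}$. The sine handles rational $\alpha$, so let $\alpha$ be irrational. Link two points of $I$ if their difference is in $\mathcal U-\mathcal U$, and let $O$ be a connected class. Modulo one, $I$ is a proper closed arc and each link moves by $\pm\alpha$. Every orbit of this rotation leaves the arc in both directions, so $O$ is finite.

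Let $\varphi$ consist of identical small disjoint bumps centred at the points of $O+\mathcal U$. Take their radius smaller than the distance to $I$ from any point of $O+\mathcal U-\mathcal U$ outside $I$. If $t\in I$ and $t+u$ lies in the bump at $a$, then $a-u\in I$, and so $a-u\in O$. For every $u'\in\mathcal U$, the point $t+u'$ then has the same position in the bump at $a-u+u'$. Thus (5) holds, and $\varphi$ is not constant on $I$. ■

### 2.1 Chains of Matches

When the scale is discrete we can still match by adjusting the mix. If $r(u,z,w)=r(u',z',w)$, then $m(z')-m(z)=u-u'$. One match reveals only a gap between two levels, but a chain of matches reveals an integer combination of gaps.

This suggests an interpretation of the table. With $J$ levels in general position, the points reached by chains form, modulo one, a copy of $\mathbb Z^{J-2}$. Resolution $1/N$ requires about $N$ of these points, and each match at that resolution has variance about $N/n$. Averaging over chains multiplies this variance by the electrical resistance of a box with $N$ vertices. That resistance has order $N$ in one dimension, $\log N$ in two, and one in three or more (Doyle and Snell, 1984). The proofs do not rely on this analogy.

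## 3 Estimation Details

Let $X=(U,Z,W)$ take values in $[0,1]^D$, where $D=1+d+d_w$, and let $\mu=\Pi\times$Lebesgue measure. Write $f$ for the density of $X$ relative to $\mu$. As in Lewbel and Linton (2003, Section 2.2), we first integrate out $w$. Define

$$\bar H(t)=\int H(t,w)\,dw,\qquad \bar r(u,z)=\int r(u,z,w)\,dw,\qquad \rho(z)=\int\bar r(u,z)\,\Pi(du).$$

Let $\Lambda$ be the inverse of $\bar H$, and let $M$ be the inverse of $t\mapsto\int\bar H(t+u)\,\Pi(du)$. Then $m=M(\rho)$, and

$$\Lambda[\bar r(u,z)]-M[\rho(z)]=u. \tag{6}$$

This equation is linear in $(\Lambda,M)$. When there is no $w$, $\Lambda(y')-\Lambda(y)$ is the log of the factor by which all inputs must grow to raise mean output from $y$ to $y'$. So $\Lambda$ describes returns to scale. In the survey model it is the quantile function of the error.

Fix outcome levels $y_-<y_0<y_+$, a margin $\gamma>0$ and a constant $C_0$. Put $\mathcal Y_i=[y_--i\gamma,\,y_++i\gamma]$. A bound on derivatives of order $p$ will mean a Lipschitz bound on those of order $p-1$. We use three sets.

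- $\mathcal B_f$ contains the functions on $[0,1]^D$ that are at least $1/C_0$ and whose derivatives of orders $0,\dots,p$ are bounded by $C_0$.
- $\mathcal B_r$ contains the functions $r$ with the same derivative bounds whose average $\rho$ satisfies $\partial_1\rho\ge1/C_0$, with $\rho\le y_--2\gamma$ when $z_1=0$ and $\rho\ge y_++2\gamma$ when $z_1=1$.
- $\Theta$ contains the pairs $\theta=(\Gamma,G)$ of functions on $\mathbb R$ with first derivatives in $[1/C_0,C_0]$, derivatives of orders $2,\dots,p$ bounded by $C_0$, and $\Gamma(y_0)=0$, $G(y_-)\le-1$, $G(y_+)\ge0$.

Set $\ell=4-2/p$ and

$$n_*=\begin{cases}n,& d+d_w\le2p-4,\\ n^{(4p-2)/(2p+D)}/\log n,&\text{otherwise.}\end{cases}$$

The tuning parameter is $N=N(n_*)-1$. If $N=0$, set all estimates to zero. Otherwise $R_N/n_*\le N^{-2p}$.

Lemma 2 constructs explicit weights $\omega_\tau(u,t)$ that perform the averaging over chains. They recover $\psi(\tau)$ from the function $\varphi(t+u)-\psi(t)$, up to $O(N^{-p})$, for any smooth $\varphi$ and $\psi$ with $\varphi(0)=0$. They must be applied in units of the unknown index, so we first estimate those units and then make one correction.

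Split the sample into three parts of size $\lfloor n/3\rfloor$, with sample averages $\mathbb P_1,\mathbb P_2,\mathbb P_3$. Let $\|\kappa\|_L$ be the supremum norm of $\kappa$ plus its Lipschitz constant.

- From the first part, compute the estimators $\hat r\in\mathcal B_r$ and $\hat f\in\mathcal B_f$ of Lemma 1(a). Let $\tilde r$ and $\tilde\rho$ be the averages of $\hat r$ that correspond to $\bar r$ and $\rho$.

- For $y\in\mathcal Y_1$, a function $\kappa$ and $\theta\in\Theta$, put
$$\Omega(u,z)=\omega_{G(y)}[u,G(\tilde\rho(z))]\;\kappa(\tilde\rho(z))\;\partial_1\tilde\rho(z),\qquad\bar\Omega(z)=\int\Omega(u,z)\,\Pi(du).$$
For $j=2,3$ define
$$\hat S_j(y,\kappa,\theta)=\iint\Omega\,[\Gamma(\tilde r)-G(\tilde\rho)-u]\,d\Pi\,dz+\mathbb P_j\Big[\{\Omega\,\Gamma'(\tilde r)-\bar\Omega\,G'(\tilde\rho)\}\frac{Y-\hat r}{\hat f}\Big].$$
This is a weighted residual of (6), with a first-stage correction of the kind in Newey (1994).

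- Let $\hat\Delta(\theta)^2=\iint|\Gamma(\tilde r)-G(\tilde\rho)-u|^\ell\,d\Pi\,dz$. Choose $\hat\theta=(\hat\Gamma,\hat G)\in\Theta$ to minimize
$$Q(\theta)=\sqrt{R_N}\,\hat\Delta(\theta)+N^{-2/3}\sup_{y\in\mathcal Y_1,\ \|\kappa\|_L\le1}|\hat S_2(y,\kappa,\theta)|.$$

- For $y\in\mathcal Y_0$, set
$$\hat M(y)=\hat G(y)-\hat S_3(y,\hat G',\hat\theta). \tag{7}$$

- Set $\hat m(z)=\hat M[\check\rho(z)]$, where $\check\rho$ is the estimator of Lemma 1(b) truncated to $\mathcal Y_0$. Set $\hat\Lambda(y)=\hat M(y_+)-\hat M^{(y)}(y_+)$, where $\hat M^{(y)}$ is (7) computed with $y$ in place of $y_0$.

The set $\Theta$ is compact, and $Q$ is continuous, under $C^1$ convergence on bounded intervals. So a measurable minimizer exists.

## 4 Rates of Convergence

ASSUMPTION B.

B1. The observations $(Y_i,X_i)$ are i.i.d., $E(Y\mid X)=r(X)$ satisfies (2), and $E(e^{|Y|}\mid X)\le C_0$.

B2. $\Pi$ is a known distribution on $[0,1]$ with variance at least $1/C_0$. The density $f$ is unknown and belongs to $\mathcal B_f$.

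B3. The integer $p$ is at least $d_w+3$, $r\in\mathcal B_r$, and $(\Lambda,M)\in\Theta$.

Assumption B2 allows scale and mix to be dependent. For a fixed finite support, only the support points need to be known. The inequality on $p$ is implied by the condition $p>d_w+3$ used by Lewbel and Linton (2003). The range conditions in B3 say that every scale can produce $y_0$ with some mix, with a margin to spare. They require $m$ to vary by slightly more than $u$ does, and Theorem 1(b) shows that less variation will not do in general. Only the values of $H$ on the range of the index affect the data, so B3 refers to any extension beyond that range. In particular, $Y$ may be binary.

Let $\mathcal P(\Pi)$ be the set of distributions satisfying Assumption B. The minimax risks are

$$\mathcal R_g=\inf_{\hat m}\sup_{P\in\mathcal P(\Pi)}\sup_{z,z'}E\big|\hat m(z)-\hat m(z')-m(z)+m(z')\big|,$$

$$\mathcal R_h=\inf_{\hat\Lambda}\sup_{P\in\mathcal P(\Pi)}\sup_{y}E\big|\hat\Lambda(y)-\Lambda(y)\big|.$$

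Here $z,z'$ range over points with $\rho(z),\rho(z')\in\mathcal Y_0$, and $y$ ranges over levels with $M(y_-)+1\le\Lambda(y)\le M(y_+)$. Differences of $m$ correspond to ratios of values of $g$, so $\mathcal R_g$ does not depend on how $g$ is normalized.

Throughout, $C_0$ is sufficiently large in terms of $p,y_0,y_\pm,\gamma$. Positive constants $c,C$ depend only on these quantities and on $C_0,d,d_w$, unless stated otherwise.

THEOREM 2. *For every $\Pi$ as in B2 and every $n\ge3$,*

$$cN(n)^{-p}\le\mathcal R_h\le CN(n_*)^{-p},$$

$$c\,[n^{-p/(2p+d)}+N(n)^{-p}]\le\mathcal R_g\le C\,[n^{-p/(2p+d)}+N(n_*)^{-p}].$$

*The estimators of Section 3 attain the upper bounds. The lower bounds hold with $f=1$ and standard normal errors. If $\mathcal Y_4\subset(0,1)$, they also hold with binary $Y$.*

COROLLARY 1. *(a) If $d+d_w\le2p-4$, then $\mathcal R_h\asymp N(n)^{-p}$ and $\mathcal R_g$ has order (4), uniformly in $\Pi$. In this case, for fixed $\Pi$,*

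$$\mathcal R_g=O(n^{-p/(2p+d)})\quad\text{if and only if}\quad R_N=O(N^d).$$

*(b) If $\Pi$ is fixed and $R_N=O(N^2)$, then $\mathcal R_g$ has order (4) for every $d$.*

For finite designs, define

$$\varepsilon_n(3)=n^{-p/(2p+2)},\qquad\varepsilon_n(4)=(n/\log n)^{-p/(2p+1)},\qquad\varepsilon_n(J)=n^{-p/(2p+1)}\quad(J\ge5).$$

THEOREM 3. *Let $J\ge3$, and allow constants to depend on $J$.*

*(a) For every $\Pi$ as in B2 with $J$ support points, $\mathcal R_h\ge c\,\varepsilon_n(J)$ and $\mathcal R_g\ge c\,[\varepsilon_n(J)+n^{-p/(2p+d)}]$.*

*(b) If $\Pi$ is uniform on $\{2^{j/(J-1)}-1:j=0,\dots,J-1\}$, then $\mathcal R_g\asymp\varepsilon_n(J)+n^{-p/(2p+d)}$ for every $d$. If also $d+d_w\le2p-4$, then $\mathcal R_h\asymp\varepsilon_n(J)$.*

Part (a) applies even when the levels and their probabilities are chosen afresh for each $n$. Theorems 1 and 3 give the finite-design entries of the table in Section 1.

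### 4.1 Short Examples

Assume $d+d_w\le2p-4$, and write $\lambda(\xi)=1-|\Pi^*(\xi)|^2$.

1. *A continuous component.* If a fixed $\Pi$ has a nonzero absolutely continuous part, then $\inf_{\xi\ge1}\lambda(\xi)>0$. Hence $R_N\asymp N$ and $\mathcal R_g\asymp n^{-p/(2p+d)}$.

2. *Equal spacing.* Let $\Pi$ be uniform on $\{0,1/q,\dots,1\}$. Then $\lambda\ge c$ on $[1,\pi q]$ and $\lambda(2\pi q)=0$, so $\mathcal R_g\asymp n^{-p/(2p+d)}+q^{-p}$. Equal spacing needs of order $n^{1/(2p+d)}$ levels to match five well-chosen ones.

3. *Two perturbed levels.* Let $U=(1-\sigma)B+\sigma V$, where $B$ is a fair binary variable, $V$ is independent and uniform on $[0,1]$, and $0<\sigma\le1/2$. Then $\lambda(\xi)\ge c\min(1,\sigma^2\xi^2)$ and $\lambda(2\pi/(1-\sigma))\le C\sigma^2$. Hence $R_N\asymp N+\sigma^{-2}$ for $N\ge13$, and
$$\mathcal R_g\asymp n^{-p/(2p+d)}+\min\{1,(\sigma\sqrt n)^{-1}\}.$$

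4. *Rounded bids.* Exact irrationality is not needed in a finite sample. Since $\sqrt{\lambda(\xi)}$ is the standard deviation of $e^{i\xi U}$, moving each level by at most $\epsilon$ changes it by at most $\xi\epsilon$. For $N=N(n)-1\ge1$ we have $\lambda\ge N^{2p}/n$ on $[1,N+1]$. So rounding errors of at most $n^{-1/2}/4$ multiply $R_N$ by at most four, and increase (4) by at most a constant factor.

## 5 Conclusions

Under a range condition on the mix, a continuous scale regressor is not needed either to identify a homothetically separable function or to estimate it at the usual rate. The relevant feature of the scale distribution is the sum $R_N$. It can be computed before any outcome is observed, so it can be used to choose doses or bids.

Some questions remain. When $d+d_w>2p-4$, our bounds need not agree for the link, or for $g$ if $R_N$ grows faster than $N^2$. The estimator uses the smoothness order and the constants in Assumption B, and we have not studied its computation or its limiting distribution.

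## A Appendix

We use three standard results.

**(F1)** A ball of functions with $k$ bounded derivatives on a cube in $\mathbb R^j$ has an $\epsilon$-net in the supremum norm of log cardinality at most $C\epsilon^{-j/k}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**(F2)** Suppose a pointwise measurable class has envelope $F$, and that its log covering number in $L^2(P')$ at radius $\epsilon\|F\|_{L^2(P')}$ is at most $A(\epsilon)$ for every finitely supported probability $P'$. Then the supremum of its centred sample means has $L^2$ norm at most $Cn^{-1/2}\|F\|_2\int_0^1\sqrt{1+A(\epsilon)}\,d\epsilon$ (ibid., Theorem 2.14.1).

**(F3)** Let $\delta$ have derivatives of orders $0,\dots,p$ bounded by $C$ on a fixed bounded interval, and put $\ell'=\ell p/(p-1)$. The Gagliardo–Nirenberg inequalities (Nirenberg, 1959) give

$$\int|\delta'|^{\ell'}\le C\int|\delta|^\ell,\qquad\|\delta'\|_\infty+\|\delta''\|_\infty\le C\|\delta\|_\infty^{1-2/p}.$$

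Since $2/\ell+2/\ell'=1$, Young's inequality gives $(ab)^2\le|a|^\ell+|b|^{\ell'}$.

For $\theta\in\Theta$, define the population residual and its size by

$$\delta_\theta(u,s)=\Gamma[\Lambda^{-1}(u+M(s))]-G(s)-u,\qquad\Delta(\theta)^2=\int\!\!\int_{\mathcal Y_2}|\delta_\theta|^\ell\,ds\,d\Pi.$$

The population counterpart of $\hat S_j$ is

$$S(y,\kappa,\theta)=\iint\omega_{G(y)}[u,G(s)]\,\kappa(s)\,\delta_\theta(u,s)\,ds\,d\Pi.$$

We have $[-1,0]\subset G(\mathcal Y_0)$ and $G'\ge1/C_0$. By Lemma 2(a), for $y\in\mathcal Y_i$ the integrand therefore vanishes unless $s\in\mathcal Y_{i+1}$.

### A.1 Proof of Theorem 2

The upper bounds use three lemmas from Section A.3. The first-stage error $\eta$ is defined in Lemma 1, and the stochastic error $T$ in Lemma 3.

UPPER BOUNDS. If $N(n_*)=1$, the claims hold because the targets are bounded. Otherwise $N=N(n_*)-1\ge N(n_*)/2$. Put

$$L=N^{2/3},\qquad\Xi=N^{-p}+\sqrt{R_N}\,\eta+T/L.$$

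Lemmas 1 and 3(c), with $R_N/n\le R_N/n_*\le N^{-2p}$, give $E\,\Xi^2\le CN^{-2p}$.

*The preliminary fit.* At the true pair $\theta_0=(\Lambda,M)$ we have $\delta_{\theta_0}=0$, and $\hat\Delta(\theta_0)\le C\eta$ by (6). Lemma 3(b) then gives $Q(\hat\theta)\le Q(\theta_0)\le C\Xi$.

For any $\theta$, we have $\delta_\theta[u,\rho(z)]=\Gamma(\bar r)-G(\rho)-u$. Along each line in the direction $z_1$, the function $\rho$ covers $\mathcal Y_2$ with bounded slope. Hence $\Delta(\theta)\le C[\hat\Delta(\theta)+\eta]$, and so

$$\sqrt{R_N}\,\Delta(\hat\theta)\le C\Xi. \tag{8}$$

Combining the bound on $Q(\hat\theta)$ with (8), Lemma 3(b) and linearity in $\kappa$, we obtain

$$|S(y,\kappa,\hat\theta)|\le CL\,\Xi\,\|\kappa\|_L\qquad\text{for }y\in\mathcal Y_1. \tag{9}$$

Take $\kappa=M'$. Lemma 3(a) and (8) give $\sup_{\mathcal Y_1}|\hat G-M|\le CL\Xi$. By (F3), the restriction of $M'-\hat G'$ to $\mathcal Y_1$ has $\|\cdot\|_L$ norm at most $C(L\Xi)^{1-2/p}$.

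For $y\in\mathcal Y_0$, only this restriction enters $S$. Extend it by constants and apply (9) again:

$$|S(y,M'-\hat G',\hat\theta)|\le C(L\Xi)^{2-2/p}. \tag{10}$$

*The correction.* For $y\in\mathcal Y_0$,

$$\begin{aligned}\hat M(y)-M(y)={}&[\hat G(y)-M(y)-S(y,M',\hat\theta)]+S(y,M'-\hat G',\hat\theta)\\&+[S(y,\hat G',\hat\theta)-\hat S_3(y,\hat G',\hat\theta)].\end{aligned}$$

Condition on the first two parts of the sample. Bound the three terms by Lemma 3(a), (10) and Lemma 3(b) respectively, using (8). For all $y\in\mathcal Y_0$, the conditional mean of $|\hat M(y)-M(y)|$ is at most

$$C\big[\Xi+(L\Xi)^{2-2/p}+\sqrt{R_N/n}\big]. \tag{11}$$

By Jensen's inequality, $E(L\Xi)^{2-2/p}\le CN^{-(p-2/3)(2-2/p)}$. For $p\ge3$ we have $(p-2/3)(2-2/p)\ge p$. So (11) has mean at most $CN^{-p}$.

*The two targets.* The estimator $\check\rho(z)$ uses only the first two parts, so (11) applies at $y=\check\rho(z)$. Since $M$ is Lipschitz, Lemma 1(b) gives

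$$E|\hat m(z)-m(z)|\le C[N^{-p}+n^{-p/(2p+d)}].$$

Now let $y$ be admissible in $\mathcal R_h$. Then $y\in\mathcal Y_0$, and the pair $(\Lambda-\Lambda(y),M-\Lambda(y))$ satisfies the definition of $\Theta$ with $y$ in place of $y_0$. The preceding constants are uniform over such replacements. Thus $\hat M^{(y)}$ estimates $M-\Lambda(y)$ with risk at most $CN^{-p}$, which gives the bound for $\hat\Lambda(y)$.

LOWER BOUNDS. Take $f=1$ and $H_0(t,w)=y_0+\beta t$, where $\beta=\frac14\min(\gamma,\,y_0-y_-,\,y_+-y_0)$. Let $m_0$ be affine in $z_1$, with $\rho_0$ running from $y_--3\gamma$ to $y_++3\gamma$. Then $M_0(y_-)\le-4$ and $M_0(y_+)\ge3$. For large $C_0$, the inequalities in B1 and B3 hold with slack that does not depend on $\Pi$.

With either outcome distribution in the theorem, the Kullback–Leibler divergence between samples from this model and from a nearby one is at most $Cn\int(r_1-r_0)^2d\mu$. When it is bounded, the minimax risk is at least a constant times the difference between the two values of the target (Tsybakov, 2009, Theorem 2.2).

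First add to $m_0$ a smooth bump of width proportional to $b=n^{-1/(2p+d)}$ and height a small multiple of $b^p$. The divergence is at most $Cnb^{2p+d}=C$. Taking $z$ at the centre and $z'$ outside the bump gives $\mathcal R_g\ge cn^{-p/(2p+d)}$.

Next let $N=N(n)$. Let $\xi_k$ minimize $\lambda$ on $[k,k+1]$, and put $\lambda_k=\lambda(\xi_k)$ and $a_k=1/(\lambda_kR_N)$ for $k\le N$. If $R_N=\infty$, instead put $a_k=1$ at one $k$ with $\lambda_k=0$, and $a_k=0$ elsewhere. In both cases

$$\sum a_k=1,\qquad\sum a_k\lambda_k=N/R_N,\qquad\sum a_k^2\lambda_k=1/R_N.$$

For a small constant $c_1$ and phases $\phi_k$ chosen below, define

$$\varphi(t)=c_1N^{-p}\sum_{k\le N}a_k[\cos\phi_k-\cos(\xi_kt-\phi_k)],\qquad\psi(t)=\int\varphi(t+u)\,\Pi(du).$$

Set $H_1=H_0\circ(\mathrm{id}+\varphi)^{-1}$ and $m_1=m_0+\psi(m_0)$. We have $\varphi(0)=0$, and the derivatives of $\varphi$ and $\psi$ of orders $0,\dots,p$ are at most $2^{p+1}c_1$. So the new model is in $\mathcal P(\Pi)$ when $c_1$ is small.

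With $t=m_0(z)$, we have $r_0=H_1[t+u+\varphi(t+u)]$ and $r_1=H_1[t+u+\psi(t)]$. Therefore

$$|r_1-r_0|\le CN^{-p}\Big|\sum_ka_ke^{-i\phi_k}[e^{i\xi_ku}-\Pi^*(\xi_k)]\,e^{i\xi_kt}\Big|.$$

On the bounded range of $m_0$, any complex numbers $b_k$ satisfy $\int|\sum b_ke^{i\xi_kt}|^2dt\le C\sum|b_k|^2$. To see this, bound the indicator of the range by $Ce^{-t^2}$ and use $\sum_je^{-(\xi_j-\xi_k)^2/4}\le C$. Also $\int|e^{i\xi u}-\Pi^*(\xi)|^2d\Pi=\lambda(\xi)$. Hence

$$n\int(r_1-r_0)^2d\mu\le CnN^{-2p}/R_N\le C.$$

It remains to separate the targets. For $\xi\ge1$,

$$\int_{-1}^0(1-\cos\xi t)\,dt\ge1-\sin1>0. \tag{12}$$

Points with $\Lambda_0(y)\in[-1,0]$ or $m_0(z)\in[-1,0]$ are admissible in both models.

For $\mathcal R_h$, take $\phi_k=0$. By (12), $\varphi(t)\ge cN^{-p}$ for some $t\in[-1,0]$. Since $\Lambda_1-\Lambda_0=\varphi(\Lambda_0)$, the bound follows.

For $\mathcal R_g$, take $\phi_k=\arg\Pi^*(\xi_k)$. Then

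$$\psi(t)-\psi(0)=c_1N^{-p}\sum_ka_k|\Pi^*(\xi_k)|\,(1-\cos\xi_kt),$$

and $\sum a_k|\Pi^*(\xi_k)|\ge\sum a_k(1-\lambda_k)=1-N/R_N$. If $R_N\ge2N$, then (12) gives a difference of values of $m$ that changes by at least $cN^{-p}$. If $R_N<2N$, then $2N^{2p+1}>n$. In that case $N^{-p}\le Cn^{-p/(2p+d)}$, and the bump construction already suffices. ■

### A.2 Proofs of Corollary 1 and Theorem 3

PROOF OF COROLLARY 1. In (a), $n_*=n$, so the bounds agree. If $R_N\le AN^d$, then $AN(n)^{2p+d}>n$, which gives the stated rate.

Conversely, suppose $N(n)\ge an^{1/(2p+d)}$ for some $a>0$ and all $n$. Given $N$, take $n=\lceil((N+1)/a)^{2p+d}\rceil$. Then $N<N(n)$, so $R_N\le nN^{-2p}=O(N^d)$.

In (b), only $d+d_w>2p-4$ needs proof. Here $N(n_*)$ is at least a constant times $n_*^{1/(2p+2)}$. Since $1+d_w\le p-2$, we have $(p-2)(2p+d)>(p+1)(1+d_w)$. This rearranges to

$$\frac{2p-1}{(2p+D)(p+1)}>\frac1{2p+d}.$$

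Hence $N(n_*)^{-p}=o(n^{-p/(2p+d)})$. ■

PROOF OF THEOREM 3. Put $s=J-2$. Write the support as $u_0+b\cdot\{0,\alpha_1,\dots,\alpha_s,1\}$, where $b\ge C_0^{-1/2}$ by B2. Let $\|k\alpha\|$ be the maximum-norm distance from $k\alpha$ to $\mathbb Z^s$, and put

$$\Sigma(N)=\sum_{1\le k\le N}\|k\alpha\|^{-2}.$$

We use the identity $\lambda(\xi)=\iint[1-\cos\xi(u-u')]\,\Pi(du)\Pi(du')$.

(a) We have $\lambda(2\pi k/b)\le C\|k\alpha\|^2$, so $R_N\ge c\,\Sigma(bN/2\pi)$. Also $R_N\ge N$ always.

If $s=1$, Dirichlet's theorem gives $k\le N$ with $\|k\alpha\|\le1/N$. Thus $\Sigma(N)\ge N^2$.

If $s=2$, divide the torus into $4^i$ equal squares, where $4^i\le N/2$. One square contains at least $N4^{-i}$ of the points $k\alpha$, $1\le k\le N$. Subtracting the earliest gives at least $N4^{-i}/2$ values of $k\le N$ with $\|k\alpha\|\le2^{-i}$. Since $t^{-2}\ge\frac34\sum_{i\ge0}4^i1\{t\le2^{-i}\}$, we get $\Sigma(N)\ge cN\log N$.

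So $R_N$ is at least a constant times $N^2$, $N\log N$ or $N$, according as $J=3$, $J=4$ or $J\ge5$. Now apply Theorem 2.

(b) Here $\alpha_j=\vartheta^j-1$, where $\vartheta=2^{1/(s+1)}$. We first show that

$$\|k\alpha\|\ge ck^{-1/s}, \tag{13}$$

by Perron's classical argument (see Schmidt, 1980, Chapter II). Let $k_j$ be the integer nearest $k\vartheta^j$ for $j=0,\dots,s$. The nonzero algebraic integer $\sum_jk_j\vartheta^{s-j}$ has conjugates $\sum_jk_j(\zeta\vartheta)^{s-j}$, where $\zeta^{s+1}=1$. The one with $\zeta=1$ is $O(k)$. The others are $O(\|k\alpha\|)$, because $\sum_j\zeta^{s-j}=0$. Their product is a nonzero integer, which proves (13).

The points $k\alpha$, $0\le k\le N$, are therefore $cN^{-1/s}$-separated on the torus. Among $1\le k\le N$, at most $CN2^{-is}$ satisfy $\|k\alpha\|\le2^{-i}$, and none does if $2^{-i}<cN^{-1/s}$. Hence

$$\Sigma(N)\le CN\sum_{1\le2^i\le CN^{1/s}}2^{i(2-s)}.$$

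This is $O(N^2)$, $O(N\log N)$ or $O(N)$ for $s=1$, $s=2$ or $s\ge3$.

Finally, write $\xi=2\pi(k+t)$ with $|t|\le1/2$. Pairing the level zero with each other level gives $\lambda(\xi)\ge c\,(t^2+\|k\alpha\|^2)$. Each $k$ arises from boundedly many intervals in (3), and $k=0$ forces $t\ge1/(2\pi)$. Thus $R_N\le C[1+\Sigma(N)]$. Corollary 1 completes the proof. ■

### A.3 Lemmas

Assumption B holds throughout.

LEMMA 1. *(a) There are estimators $\hat r\in\mathcal B_r$ and $\hat f\in\mathcal B_f$, based on the first part of the sample, such that*

$$\eta^2=\int(|\hat r-r|^\ell+|\hat f-f|^\ell)\,d\mu\qquad\text{satisfies}\qquad E\eta^2\le C/n_*.$$

*(b) There is an estimator $\check\rho$, based on the first two parts, with $\sup_zE|\check\rho(z)-\rho(z)|\le Cn^{-p/(2p+d)}$.*

LEMMA 2. *Suppose $R_N<\infty$. Put $\gamma_0=\gamma/C_0$, and let constants depend also on a fixed $A$. There are known real functions $\omega_\tau(u,t)$, for $|\tau|\le A$, and $F(u)$ with the following properties.*

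*(a) $\omega_\tau(u,t)=0$ unless $\min(\tau,-1)-\gamma_0\le t\le\max(\tau,0)+\gamma_0$.*

*(b) $\iint\omega_\tau^2\,dt\,d\Pi\le CR_N$ and $\int F^2d\Pi\le CNR_N$, and*

$$|\omega_\tau|+N^{-1}|\partial_t\omega_\tau|+N^{-1}|\partial_\tau\omega_\tau|\le F(u).$$

*(c) If $\varphi(0)=0$ and the derivatives of $\varphi$ and $\psi$ of orders $1,\dots,p$ are bounded by $A$, then*

$$\Big|\psi(\tau)-\iint\omega_\tau(u,t)\,[\varphi(t+u)-\psi(t)]\,dt\,d\Pi\Big|\le CN^{-p}.$$

LEMMA 3. *Let $E_1$ and $\mathrm{var}_1$ condition on the first part of the sample. The following hold for $\theta\in\Theta$, $y\in\mathcal Y_1$, $\|\kappa\|_L\le1$ and $j=2,3$.*

*(a) $|G(y)-M(y)-S(y,M',\theta)|\le C[N^{-p}+\sqrt{R_N}\,\Delta(\theta)]$.*

*(b) $|E_1\hat S_j-S|\le C\sqrt{R_N}\,[\eta+\Delta(\theta)]$ and $\mathrm{var}_1\hat S_j\le CR_N/n$, where $S$ and $\hat S_j$ are evaluated at $(y,\kappa,\theta)$.*

*(c) $T=\sup_{y,\kappa,\theta}|\hat S_2-E_1\hat S_2|$ satisfies $ET^2\le CN^{4/3}R_N/n$.*

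PROOF OF LEMMA 1. (a) Since $\Pi$ is arbitrary, we use a multiscale form of the minimum distance method of Yatracos (1985). Let $(V,F)$ be $(1,f)$ or $(Y,rf)$, so that $E[V1_B(X)]=\int_BF\,d\mu$. The function $F$ lies in a known compact class $\mathcal F$ with $p$ bounded derivatives. In the first case take $\mathcal F=\mathcal B_f$.

For $t=1,\frac12,\frac14,\dots$, choose a $t/8$-net of $\mathcal F$. Let $\mathcal S_t$ consist of the sets $\{F_1-F_2>t/2\}$ with $F_1,F_2$ in the net. By (F1), $\log|\mathcal S_t|\le CL_t$, where $L_t=t^{-D/p}$. Let $\hat F$ minimize over $F'\in\mathcal F$ the criterion

$$\mathcal D(F')=\sup_t\max_{B\in\mathcal S_t}\frac{|\mathbb P_1(V1_B)-\int_BF'd\mu|}{\sqrt{\mu(B)L_t/n}+L_t/n}.$$

We have $E|V1_B|^k\le Ck!\,\mu(B)$. By Bernstein's inequality, each ratio at $F'=F$ exceeds $a\ge1$ with probability at most $2e^{-caL_t}$. A union bound over $B$ and $t$ gives $E\mathcal D(F)^2\le C$.

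Approximate $\hat F$ and $F$ by net points. The resulting set $B\in\mathcal S_t$ contains $\{\hat F-F>t\}$, and $\hat F-F\ge t/4$ on $B$. Therefore

$$t\mu(B)/4\le2\mathcal D(F)\big[\sqrt{\mu(B)L_t/n}+L_t/n\big].$$

Solving for $\mu(B)$, and repeating with the sign reversed, gives

$$E\,\mu\{|\hat F-F|>t\}\le C\min(1,\,n^{-1}t^{-2-D/p}).$$

The error is bounded, so we may multiply by $t^\ell$ and sum over $t$. This bounds $E\int|\hat F-F|^\ell d\mu$ by a constant times $n^{-1}$, $n^{-1}\log n$ or $n^{-(4p-2)/(2p+D)}$, according as $D$ is below, equal to or above $2p-2$. Each is at most $C/n_*$.

Let $\hat r$ be an element of $\mathcal B_r$ nearest in $L^\ell(\mu)$ to the ratio of the two estimates. The denominator is at least $1/C_0$, and this projection at most doubles the error.

(b) Put $b=n^{-1/(2p+d)}$. Take a kernel $K_z$ bounded by $Cb^{-d}$, supported on a cube of side $b$ in $[0,1]^d$ containing $z$, that reproduces at $z$ the polynomials of degree below $p$.

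Let $\{e_i\}$ be an orthonormal basis, in $L^2(\Pi\times dw)$, of the piecewise polynomials of degree below $p$ on a grid of mesh of order $b^{1/2}$. It has at most $Cb^{-(1+d_w)/2}\le Cb^{-p}$ elements. Estimate $F(\cdot,z,\cdot)$ by $\sum_ie_i\,\mathbb P_1[VK_z(Z)e_i(U,W)]$. The squared bias is $O(b^p)$ and each coefficient has variance $O(b^{2p})$. So the mean integrated squared error is $O(b^p)$.

Truncation and division give bounded estimates $f^\circ\ge1/C_0$ and $r^\circ$ of $f(\cdot,z,\cdot)$ and $r(\cdot,z,\cdot)$, with the same error. Set

$$\check\rho(z)=\iint r^\circ\,d\Pi\,dw+\mathbb P_2[K_z(Z)(Y-r^\circ)/f^\circ].$$

Its conditional variance is $O(b^{2p})$. Its conditional bias is $\iint(r-r^\circ)(f/f^\circ-1)\,d\Pi\,dw+O(b^p)$, with $r$ and $f$ evaluated at $z$. The Cauchy–Schwarz inequality completes the proof. ■

PROOF OF LEMMA 2. Put $b_0=C_0^{-1/2}$ and $\mathcal A=\{(u_1,u_2):u_2-u_1\ge b_0\}$. Since $\iint(u_2-u_1)^2d\Pi^2\ge2/C_0$, we have $\Pi^2(\mathcal A)\ge1/(2C_0)$.

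Fix a pair in $\mathcal A$, and use $b=u_2-u_1$ as a period. We will average over the pair at the end. Write $\mathrm{Per}\,\nu=\sum_{l\in\mathbb Z}\nu(\cdot+lb)$ and $\mathcal E(u,t)=\varphi(t+u)-\psi(t)$. Let $[t_-,t_+]$ be the interval in (a).

*Step 1: smoothing.* Let $K(t)=NK_1(Nt)$, where $K_1$ is a smooth kernel of order $p$ supported in $[-\gamma_0,\gamma_0]$. Put $\nu=K(\cdot-\tau-u_1)-K$. Since $\varphi(0)=0$,

$$\psi(\tau)=\int\nu\varphi-\int K(t-\tau)\,\mathcal E(u_1,t)\,dt+O(N^{-p}). \tag{14}$$

Let $\chi$ be the convolution of the indicator of $[u_1-1,u_2-1]$ with a fixed smooth density supported in $[-\gamma_0,\gamma_0]$. Then $\mathrm{Per}\,\chi=1$.

Let $\mathcal V$ be the Fourier multiplier with symbol $\sigma(\xi/N)$, where $\sigma$ is smooth, even, equal to one near zero and supported in $[-1,1]$. It is convolution with a rescaled Schwartz kernel whose positive-order moments vanish. So it changes a function with bounded $p$th derivative by $O(N^{-p})$, uniformly.

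The function $P=\mathrm{Per}\,\nu$ has mean zero. With $\xi_k=2\pi k/b$,

$$\mathcal VP(t)=\sum_{0<|\xi_k|\le N}c_ke^{i\xi_kt},\qquad|c_k|\le C,\quad|\partial_\tau c_k|\le CN.$$

Set $\nu_1=\nu-\chi\,(P-\mathcal VP)$. Then $\mathrm{Per}\,\nu_1=\mathcal VP$. Since $\int_0^b|P|\le C$,

$$\int(\nu-\nu_1)\varphi=\int_0^bP\cdot(\mathrm{id}-\mathcal V)\,\mathrm{Per}(\chi\varphi)=O(N^{-p}). \tag{15}$$

*Step 2: the periodic part.* We divide by the mean square of all the small divisors at once, as Moser (1990) does for commuting circle maps. Define

$$\omega^0(u,t)=\chi(t)\sum_{0<|\xi_k|\le N}c_ke^{i\xi_kt}\,\frac{e^{i\xi_ku}-\Pi^*(\xi_k)}{\lambda(\xi_k)}.$$

This function is real and has mean zero under $\Pi$ for each $t$. Hence

$$\iint\omega^0\mathcal E\,dt\,d\Pi=\int\nu_2\varphi,\qquad\text{where }\nu_2(t)=\int\omega^0(u,t-u)\,\Pi(du). \tag{16}$$

Since $\int e^{-i\xi u}[e^{i\xi u}-\Pi^*(\xi)]\,d\Pi=\lambda(\xi)$, we also have $\mathrm{Per}\,\nu_2=\mathcal VP$.

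*Step 3: the remainder.* The function $\nu_3=\nu_1-\nu_2$ has zero periodization. The support of $\chi$ lies in $[u_1-1-\gamma_0,\,u_2-1+\gamma_0]$, and that of $\nu_2$ lies in $[u_1-1-\gamma_0,\,u_2+\gamma_0]$. It follows that $\nu_3$ is supported in $[t_-+u_1,\,t_++u_2]$. Put

$$\omega^2(t)=\sum_{l\ge1}\nu_3(t+u_1+lb)=-\sum_{l\le0}\nu_3(t+u_1+lb).$$

The first expression vanishes for $t>t_+$ and the second for $t<t_-$. Also $\omega^2(t-u_2)-\omega^2(t-u_1)=\nu_3(t)$, so

$$\int\nu_3\varphi=\int\omega^2(t)\,[\mathcal E(u_2,t)-\mathcal E(u_1,t)]\,dt. \tag{17}$$

Let $\omega^1=-\omega^2-K(\cdot-\tau)$. Equations (14)–(17) give

$$\psi(\tau)=\iint\omega^0\mathcal E\,dt\,d\Pi+\int\omega^1\mathcal E(u_1,\cdot)\,dt+\int\omega^2\mathcal E(u_2,\cdot)\,dt+O(N^{-p}).$$

*Step 4: averaging.* Display the pair as a subscript, and set all three weights to zero off $\mathcal A$. Define

$$\omega_\tau(u,t)=\frac1{\Pi^2(\mathcal A)}\Big[\iint\omega^0_{u_1u_2}(u,t)\,d\Pi^2+\int\omega^1_{uu_2}(t)\,\Pi(du_2)+\int\omega^2_{u_1u}(t)\,\Pi(du_1)\Big].$$

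This satisfies (a) and (c).

For (b), the positive $\xi_k$ lie in distinct intervals of (3), so $\sum_k\lambda(\xi_k)^{-1}\le2R_N$. Parseval's identity gives $\|\omega^0\|_2^2\le CR_N$. Also $\|\nu_2\|_2\le\|\omega^0\|_2$ and $\|\nu_1\|_2^2+\|K\|_2^2\le CN\le CR_N$. The sum defining $\omega^2$ has boundedly many nonzero terms. Jensen's inequality now gives $\|\omega_\tau\|_2^2\le CR_N$.

Finally, let $F_b(u)=\sum_k|e^{i\xi_ku}-\Pi^*(\xi_k)|/\lambda(\xi_k)$. Then

$$\|F_b\|_{L^2(\Pi)}\le\sum_k\lambda(\xi_k)^{-1/2}\le C\sqrt{NR_N}.$$

We have $|\omega^0|\le CF_b(u)$, $|\nu_2|\le C\sqrt{NR_N}$ and $|\nu_1|+|K|\le CN$. Hence $|\omega^1|+|\omega^2|\le C\sqrt{NR_N}$. Differentiating in $t$ or $\tau$ multiplies these bounds by at most $CN$. Take $F$ to be a large multiple of the sum of $\sqrt{NR_N}$ and the average of $F_b$ over $\mathcal A$. ■

PROOF OF LEMMA 3. Write $\delta=\delta_\theta$, and let $\delta'$ be its derivative in $s$. Its $s$-derivatives of orders $0,\dots,p$ are bounded on bounded sets, uniformly in $\theta$ and $u$. Apply (F3) for each $u$, and use Young's inequality and $\ell\le4$. This gives

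$$\int\!\!\int_{\mathcal Y_2}\big(|\delta'|^{\ell'}+\delta^4+\delta^2\delta'^2\big)\,ds\,d\Pi\le C\Delta(\theta)^2. \tag{18}$$

(a) Put $\Psi=\Lambda\circ\Gamma^{-1}$, $\Phi=M\circ G^{-1}$ and $e(u,t)=\delta[u,G^{-1}(t)]$. The definition of $\delta$, and its derivative in $t$, give

$$\Psi(t+u+e)=u+\Phi(t),\qquad\Psi'(t+u+e)\,(1+\partial_te)=\Phi'(t).$$

Let $\varphi=\mathrm{id}-\Psi$ and $\psi=\mathrm{id}-\Phi$. Expanding $\Psi(t+u)$ about $t+u+e$ yields

$$\varphi(t+u)-\psi(t)=\Phi'(t)\,e+O(e^2+|e\,\partial_te|).$$

We have $\varphi(0)=0$ and $\psi[G(y)]=G(y)-M(y)$. Apply Lemma 2(c) at $\tau=G(y)$ and substitute $t=G(s)$. Since $\Phi'(t)\,dt=M'(s)\,ds$, the leading term is $S(y,M',\theta)$. By the Cauchy–Schwarz inequality, Lemma 2(b) and (18), the remainder contributes at most $C\sqrt{R_N}\,\Delta(\theta)$.

(b) Because $\hat r\in\mathcal B_r$, we may substitute $s=\tilde\rho(z)$ along each line in the direction $z_1$. This gives

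$$\|\bar\Omega\|_2^2\le\|\Omega\|_2^2\le CR_N,\qquad\iint\Omega\,\delta[u,\tilde\rho(z)]\,d\Pi\,dz=S(y,\kappa,\theta).$$

The variance bound follows from the first relation.

The errors $r-\hat r$, $f-\hat f$, $\bar r-\tilde r$ and $\rho-\tilde\rho$ are bounded, and the integrals of their fourth powers are at most $C\eta^2$. So the product of any two has $L^2$ norm at most $C\eta$. Replacing $f/\hat f$ by one in the mean of the correction term gives

$$E_1\hat S_j=\iint\Omega\,[\Gamma(\tilde r)+\Gamma'(\tilde r)(\bar r-\tilde r)-G(\tilde\rho)-G'(\tilde\rho)(\rho-\tilde\rho)-u]\,d\Pi\,dz+O(\sqrt{R_N}\,\eta).$$

Up to squared errors, the bracket equals $\delta(u,\rho)$, and hence also $\delta(u,\tilde\rho)+\delta'(u,\tilde\rho)(\rho-\tilde\rho)$. The first term integrates to $S$. On the support of $\Omega$ we have $\tilde\rho\in\mathcal Y_2$. There, by Young's inequality and (18), the second term has squared $L^2$ norm at most $C[\Delta(\theta)^2+\eta^2]$. The bias bound follows.

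(c) Given the first part of the sample, the functions averaged in $\hat S_2$ have the envelope

$$F^*=C\,[F(U)+\|F\|_{L^2(\Pi)}]\,(1+|Y|),\qquad\|F^*\|_2\le C\sqrt{NR_N}.$$

Treat $\tau=G(y)$ as a free bounded parameter. By Lemma 2(b), two members of the class differ by at most $F^*$ times

$$N|\tau_1-\tau_2|+N\|G_1-G_2\|_\infty+\|\kappa_1-\kappa_2\|_\infty+\|G_1'-G_2'\|_\infty+\|\Gamma_1'-\Gamma_2'\|_\infty,$$

with norms taken on a fixed bounded interval. By (F1), the entropy in (F2) is at most $C[(N/\epsilon)^{1/p}+1/\epsilon]$. Therefore

$$E_1T^2\le CN^{1+1/p}R_N/n\le CN^{4/3}R_N/n.\qquad\blacksquare$$
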